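\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Mr}{M_{\mathrm{res}}}
\newcommand{\Ma}{M_{\mathrm{amp}}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Generalization Bounds for Deep Vector-Valued Kernel Machines:
Benign Overfitting Is Periodic in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
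\maketitle

\begin{abstract}
This paper determines how depth governs the capacity and the overfitting of
compositions of vector-valued reproducing kernel Hilbert spaces (vvRKHSs).
Each of $L$ layers uses the same fixed kernel, the sum of a linear kernel and
a Mat\'ern kernel of smoothness $\nu>2$. The input dimension $d\ge3$ is fixed.
We first show that the clipped Rademacher complexity of networks with layer
norms at most $B$ is $\min\{1,(B^{M+o(1)}/n)^{1/2}\}$, for an explicit
$M\le 2dL/(d+2)$. We then consider the network that interpolates noisy
multi-task data with the least sum of squared layer norms. Let $\varrho$ be
the remainder of $2L$ modulo $d+2$. The interpolant converges in probability
to the regression function if $\varrho>2+d/\nu$, and it fails to do so if
$\varrho<2+d/\nu$. Benign overfitting is therefore a periodic function of the
depth. For $d=3$ and $\nu>3$, it occurs exactly when $L\equiv2$ or
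$4\pmod 5$. The main tool is a uniform convergence theorem for interpolators
of nearly critical norm, which holds for arbitrary bounded features.
\par\vspace{0.5em}\noindent\textbf{Keywords:} Generalization bounds $\cdot$
Deep kernel methods $\cdot$ Benign overfitting $\cdot$ Multi-task learning
$\cdot$ Rademacher complexity $\cdot$ Sobolev spaces.
\end{abstract}

\section{Introduction}
Deep kernel machines compose functions drawn from reproducing kernel Hilbert
spaces \cite{bohn,laforgue}. They learn their own features, as neural networks
do, and each layer still carries a Hilbert norm. Hashimoto, Ikeda and Kadri
\cite{hik} bounded their Rademacher complexity through Perron--Frobenius (PF)
operators. Mohammadigohari, Di Fatta, Nicosia and Pardalos \cite{source}
developed this approach for multi-task learning under the name deep vvRKHS.
Both papers relate their bounds to benign overfitting, in which a predictor
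fits noisy labels exactly and is nevertheless consistent. Neither decides
whether a deep interpolant is consistent, and neither gives a matching lower
bound on the complexity.

For a single layer, the standard kernels overfit harmfully in fixed dimension
\cite{rz,buchholz,bbp,lzl}. We ask what happens at an arbitrary depth $L$, and
find that the answer is not monotone in $L$. For Mat\'ern layers with a linear
skip term, it is decided by the sign of
\[
 \bigl(2L \bmod (d+2)\bigr)-2-d/\nu .
\]
To see why, suppose that every layer has norm $B$. The layers before layer $t$
can stretch the input domain to volume $B^{d(t-1)}$. Layer $t$ and its
successors supply a squared gain of $B^{2(L-t+1)}$. Noise is stored most
cheaply where these two quantities cross. Their ratio changes by $B^{d+2}$ from
one layer to the next, so the crossing generally falls between two layers. The
earlier one is short of volume, and the bumps with which it fits the noise fill
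the domain. The later one has volume to spare, and its bumps are thin spikes.
The remainder of $2L$ modulo $d+2$ determines which of the two is cheaper.

Our contributions are the following.
\begin{itemize}
\item \textbf{Sharp Capacity.} We find the exact exponent of the layer norm in
the clipped Rademacher complexity, at every depth (Theorem~\ref{thm:rad}).
\item \textbf{Classification of Overfitting.} We prove both directions of the
criterion above, for any number of tasks with correlated Gaussian noise
(Theorems~\ref{thm:temp} and~\ref{thm:benign}, Corollary~\ref{cor:class}). No
kernel, width or penalty depends on the sample size.
\item \textbf{Interpolators of Nearly Critical Norm.} For arbitrary features of
norm at most one, every interpolator whose squared norm barely exceeds the
total noise variance has small test error (Proposition~\ref{prop:key}).
\end{itemize}
Section~\ref{sec:prelim} collects notation and standard facts, and
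Section~\ref{sec:frame} defines the model. Section~\ref{sec:rad} treats
capacity and Section~\ref{sec:over} treats overfitting.
Section~\ref{sec:concl} states what remains open.

\subsection{Related works}
\textbf{Deep Kernel Methods:} Interpolation with a sum of layer norms as the
objective was studied by Bohn, Griebel and Rieger \cite{bohn}, who proved a
representer theorem for it. Linear skip terms are also used in deep Gaussian
processes \cite{sd}. The bounds of \cite{laforgue,hik,source,mbd} multiply
layerwise quantities. We cover a network one layer at a time, as in
\cite{bft}; compositions of smoothness classes are covered in a similar way in
\cite{jcw}. Our one-layer estimate is of Birman--Solomyak type \cite{bs}, and
its counting step is a discrete form of an argument of Kuelbs and Li \cite{kl}.
The link between sums of squared norms and Schatten quasi-norms is known from
linear networks \cite{dks}.\\[4pt]
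\noindent\textbf{Benign Overfitting:} The linear theory was developed in
\cite{bllt}; see \cite{barzilai} for general norms. Inconsistency in fixed
dimension is proved for various single kernels in \cite{rz,buchholz,bbp,lzl}
and for Sobolev norms in \cite{ksnm}. The term \emph{tempered}, for an error
that persists but stays controlled, is from \cite{mallinar}. The closest
positive result is that of Haas et al.\ \cite{haas}, who obtain consistency by
adding to the kernel a spike whose width is tuned to $n$. We borrow their
decomposition into signal and spikes, which here has to be produced by the
minimization itself. The idea that hidden layers should separate the samples
appears in \cite{hik}. Proving benign overfitting by uniform convergence with
an exact constant goes back to \cite{zss,kzss}, where the features are
Gaussian. We know of no earlier classification of the overfitting of deep
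kernel machines by depth.

\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Key notations and definitions}
We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms,
$s_a(\cdot)$ are the singular values, and $\odot$ is the entrywise product. For
$q\le D$, we regard $\R^q$ as a subspace of $\R^D$ by appending zeros.
Constants $c,C>0$ may change from line to line. They may depend on the
architecture and the data distribution, but not on the sample size $n$, the
norm bound $B$ or an accuracy parameter. The \emph{entropy} of a finite set is
the logarithm of its cardinality. Nets are taken inside the set that they
cover, which at most doubles their radius.

We use symmetrization, the contraction principle, Dudley's integral and the
inequalities of Hoeffding and McDiarmid in their usual forms \cite{blm}. We
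also use the following facts.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at
most $1$. It deviates from its mean by more than $t$ with probability at most
$2e^{-t^2/2}$ \cite{blm}.
\item For a vector $\sigma$ of independent signs,
$|\sigma^\top H\sigma-\Tr H|>t$ has probability at most
$2\exp(-c\min\{t^2/\|H\|_F^2,\,t/\|H\|\})$ (Hanson--Wright, \cite{rv}).
\item If $Y\succeq0$ has unit diagonal, then $\|X\odot Y\|\le\|X\|$
(Schur, \cite{hj}).
\item H\"older's inequality for singular values \cite{hj,dks} and the AM--GM
inequality give
\begin{equation}\label{eq:schatten}
 \sum_a s_a(X_1\cdots X_r)^{2/r}\le\prod_{t=1}^r\|X_t\|_F^{2/r}
 \le\frac1r\sum_{t=1}^r\|X_t\|_F^2 .
\end{equation}
\end{itemize}

\subsection{Vector-valued Sobolev spaces}
Let $k$ be a Mat\'ern kernel on $\R^D$ with smoothness $\nu>2$, any fixed
length scale, and $k(z,z)=1$. It is radial and satisfies
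$|k(z,z')|\le Ce^{-c|z-z'|}$. Its RKHS $\mH_0$ is $H^s(\R^D)$ with an
equivalent norm, where $s=\nu+D/2$ \cite{wendland}. Put
\[
 K(z,z')=\langle z,z'\rangle+k(z,z'),
\]
and let $\mH^q$ and $\mH_0^q$ be the vvRKHSs of $KI_q$ and $kI_q$. Each
$f\in\mH^q$ is uniquely of the form $f(z)=Wz+g(z)$ with $g\in\mH_0^q$, and
$\|f\|^2=\|W\|_F^2+\|g\|^2$.

By radial symmetry,
$\partial_{z_a}\partial_{z'_b}K(z,z')|_{z'=z}=\gamma^2\mathbf 1_{a=b}$ for a
constant $\gamma>1$. The reproducing property and the embedding
$H^s\subset C^2_b$ give
\begin{equation}\label{eq:deriv}
 |f(z)|\le(1+|z|)\|f\|,\qquad \|\nabla f(z)\|_F\le\gamma\|f\|,\qquad
 \|\nabla^2f(z)\|\le C\|f\|,
\end{equation}
where $\nabla f$ is the Jacobian. A change of variables in the Fourier
transform gives
\begin{equation}\label{eq:scale}
 \|u(\lambda\,\cdot)\|\le C\lambda^\nu\|u\|
 \qquad(u\in\mH_0^q,\ \lambda\ge1).
\end{equation}

\subsection{Vector-valued Rademacher complexity}
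\begin{definition}[clipped complexity]
Let $\F$ be a class of $\R^m$-valued functions, and let $[f]$ denote $f$ with
each coordinate clipped to $[-1,1]$. For independent uniform
$\boldsymbol\sigma_i\in\{\pm1\}^m$, set
\[
 \widehat{\mathfrak R}_n(\F)=\E_{\boldsymbol\sigma}\sup_{f\in\F}\frac1n
 \Bigl|\sum_{i=1}^n\langle\boldsymbol\sigma_i,[f](x_i)\rangle\Bigr| .
\]
\end{definition}
This is the complexity used in \cite{source}, applied to clipped predictions.

\section{Interpolation framework for deep vvRKHS}\label{sec:frame}
Fix an input dimension $d\ge3$, a number of tasks $m\ge1$, a width $D\ge d+m$
and a depth $L\ge1$. A network on $\mX=[0,1]^d\subset\R^D$ is a composition
\[
 f=f_L\circ\dots\circ f_1,\qquad f_1,\dots,f_{L-1}\in\mH^D,\quad f_L\in\mH^m .
\]
Its \emph{cost} is $\Omega=\sum_t\|f_t\|^2$. Let $\F_t(B)$ be the set of maps
$f_t\circ\dots\circ f_1$ on $\mX$ whose layers have norm at most $B$, and put
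$\F(B)=\F_L(B)$.

\begin{assumption}\label{as:x}
The inputs $x_i$ are i.i.d., with a law $P_X$ that has a bounded density on
$\mX$.
\end{assumption}
\begin{assumption}\label{as:y}
The labels are $y_i=f^*(x_i)+\xi_i$, where $f^*$ is bounded and measurable.
The $\xi_i\sim N(0,\Sigma)$ are independent of each other and of the inputs,
and $\Sigma\succ0$.
\end{assumption}
\begin{assumption}\label{as:f}
The estimator $\hat f_n$ is any measurably chosen network with
$\hat f_n(x_i)=y_i$ for all $i\le n$, whose cost is within $1$ of the infimum
over such networks.
\end{assumption}
We measure the error by
\[
 \Err(f)=\int\min\{|f-f^*|^2,1\}\,dP_X .
\]
Thus $\E\Err(\hat f_n)\to0$ says that the prediction at a fresh input converges
in probability to $f^*$. Equivalently, the expected excess squared risk tends
to zero once predictions are clipped at a level above $\sup|f^*|$. We then call
the overfitting \emph{benign}.

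Define integers $j,\varrho$ and a number $\theta$ by
\[
 2L=(d+2)j+\varrho,\qquad 0\le\varrho\le d+1,\qquad \theta=\frac d{d+2\nu}.
\]
Then $0\le j<L$ and $2(L-j)=dj+\varrho$. The two competing exponents are
\[
 \Mr=dj+\theta\varrho,\qquad \Ma=2(L-j-1)=dj+\varrho-2 .
\]
The first belongs to layer $j+1$, which is limited by resolution. The second
belongs to layer $j+2$, which is limited by amplitude. Put
$M=\max\{\Mr,\Ma\}$. We have $\Mr>0$ and
\begin{equation}\label{eq:arith}
 \Ma\le d(j+1)-1,\qquad
 \Ma-\Mr=(1-\theta)\bigl(\varrho-2-d/\nu\bigr).
\end{equation}

\section{Generalization bounds via Rademacher complexity}\label{sec:rad}
\subsection{Covering the layers}
We need the entropy of one layer on a large, low-dimensional set, with no
logarithmic loss in the leading term.

\begin{lemma}\label{lem:layer}
Fix $\vartheta\in(0,1)$ and put $p=2\nu\vartheta/(1-\vartheta)$. Let
$V,R\ge1$. Suppose that $Z\subset\{z\in\R^D:|z|\le R\}$ can be covered by
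$V\delta^{-p}$ balls of radius $\delta$ for every $\delta\in(0,1]$. For
$\epsilon\in(0,1]$, the unit ball of $\mH^D$ has an $\epsilon$-net for the
uniform norm on $Z$ with entropy at most
\[
 C_\vartheta\bigl(V^{1-\vartheta}\epsilon^{-2\vartheta}
 +\log(2R/\epsilon)\bigr).
\]
\end{lemma}
\begin{proof}
The linear part accounts for the logarithm, so it suffices to treat a scalar
$g\in\mH_0$ with $\|g\|\le1$. Take a sufficiently smooth, compactly supported
orthonormal wavelet basis $(\psi_{q\mu})$, with the scaling functions included
in level $q=0$. Then $g=\sum_{q\ge0}\sum_\mu c_{q\mu}2^{-qs}\psi_{q\mu}$ with
$\sum c_{q\mu}^2\le C$ \cite{meyer}. The wavelets of level $q$ are bounded by
$C2^{qD/2}$, and their supports have diameter at most $C2^{-q}$ and bounded
overlap. At most $V_q=CV2^{qp}$ of these supports meet $Z$, and we discard the
other wavelets. Changing each coefficient of level $q$ by at most $h_q$ changes
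$g$ by at most $C\sum_q2^{-q\nu}h_q$.

Let $\tau=V^{1-\vartheta}\epsilon^{-2\vartheta}$, and define $q_0\in\R$ by
$V2^{q_0p}=\tau$. Then $\epsilon=2^{-q_0\nu}\tau^{-1/2}$. Put
$b_q=2^{\nu(q-q_0)-\nu|q-q_0|/2}$, and round $c_{q\mu}$ towards zero to an
integer multiple $n_{q\mu}$ of $h_q=b_q\tau^{-1/2}$. The error is at most
$C\epsilon\sum_q2^{-\nu|q-q_0|/2}\le C\epsilon$. The integers satisfy
$\sum b_q^2n_{q\mu}^2\le C\tau$, so the number of possible arrays is at most
\[
 e^{C\tau}\prod_{q\ge0}\Bigl(\sum_{i\in\mathbb Z}e^{-b_q^2i^2}\Bigr)^{V_q},
 \qquad V_q=C\tau2^{p(q-q_0)} .
\]
The logarithm of the inner sum is at most $C(1+q_0-q)$ for $q\le q_0$, and at
most $C\exp(-2^{\nu(q-q_0)})$ for $q>q_0$. Summing over $q$ bounds the entropy
by $C\tau$.
\end{proof}

\begin{lemma}\label{lem:entropy}
For every $\eta>0$ there are $\vartheta<1$ and $C$ such that the following
hold in the uniform norm on $\mX$, for all $B\ge1$ and $\epsilon\in(0,1]$.
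\begin{enumerate}
\item[(a)] $\F(B)$ has an $\epsilon$-net of entropy at most
$C(B^{\Mr}+B^{\Ma+\eta})\epsilon^{-2\vartheta}$.
\item[(b)] $\F_{j+1}(B)$ has an $\epsilon B^{j+1-L}$-net of entropy at most
$CB^{\Mr}\epsilon^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose approximations $\bar f_1,\bar f_2,\dots$ of norm at most $B$ in turn.
By \eqref{eq:deriv}, the set $Z_t=\bar f_{t-1}\circ\dots\circ\bar f_1(\mX)$
lies in a ball of radius $CB^{t-1}$ about the origin. It is covered by
$CB^{d(t-1)}\delta^{-d}$ balls of radius $\delta\le1$. Hence
Lemma~\ref{lem:layer} applies with any $\vartheta\in[\theta,1)$, because then
$p\ge d$. We can choose $\bar f_t$ within $\epsilon B^{t-L}$ of $f_t$ on $Z_t$,
from a set of entropy
\[
 CB^{(1-\vartheta)d(t-1)+2\vartheta(L-t+1)}\epsilon^{-2\vartheta}
 +C\log(2B/\epsilon).
\]
Each layer is $\gamma B$-Lipschitz, so the accumulated error after $t$ layers
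is at most $C\epsilon B^{t-L}$.

For $t\le j+1$, take $\vartheta=\theta$. The exponent of $B$ increases with $t$
because $\nu>1$, and it equals $\Mr$ at $t=j+1$. For $t\ge j+2$, take
$\vartheta$ so close to $1$ that the exponent is at most
$2(L-t+1)+\eta\le\Ma+\eta$. Add the entropies and absorb the logarithms, using
$\Mr>0$.
\end{proof}

\subsection{Matching bounds}
The next lemma places a prescribed function in layer $j+1$.

\begin{lemma}\label{lem:realize}
Let $a\in(0,1]$, $\Lambda>0$ and $B\ge1$ satisfy
$B^{\Mr}=a^{2\theta}\Lambda^d$. Let $f_0\in\mH^m$ with $\|f_0\|\le B$. There is
a map $z:\mX\to\R^D$ with the following properties. Its first $d$ coordinates
are $\Lambda x$, and the others vanish if $f_0=0$. For all $\kappa\ge1$ and
$u\in\mH_0^m$ with $\|u\|\le\kappa a\Lambda^{d/2}$, we have
$f_0+u\circ z\in\F(C\kappa B)$.
\end{lemma}
\begin{proof}
Put $\lambda=\Lambda B^{-j}$, so that
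$\lambda^d=(B^\varrho a^{-2})^\theta\ge1$. Since $2\nu\theta/d=1-\theta$,
\[
 \lambda^{2\nu}a^2\Lambda^d=B^{dj+\varrho}=B^{2(L-j)} .
\]
By \eqref{eq:scale}, $\|u(\lambda\,\cdot)\|\le C\kappa B^{L-j}$.

Suppose that $j\ge1$. The first layer computes $(Bx,f_0(x))$, and the next
$j-1$ layers multiply the first $d$ coordinates by $B$. Let $\Pi$ extract
coordinates $d+1,\dots,d+m$. Layer $j+1$ is
$w\mapsto B^{j+1-L}(\Pi w+u(\lambda w))$, and each later layer multiplies by
$B$. This proves the claim with $z(x)=(\Lambda x,\lambda f_0(x))$. If $j=0$,
take $B^{1-L}(f_0+u(\Lambda\,\cdot))$ as the first layer and $z(x)=\Lambda x$.
\end{proof}

\begin{theorem}\label{thm:rad}
For every $\eta>0$, every $B\ge1$ and every sample in $\mX$,
\[
 \widehat{\mathfrak R}_n(\F(B))\le
 C_\eta\min\bigl\{1,\sqrt{B^{M+\eta}/n}\bigr\}.
\]
One may take $\eta=0$ if $\varrho<2+d/\nu$. Conversely, for uniformly
distributed inputs, all $n\ge1$ and all $B\ge C$,
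\[
 \E\,\widehat{\mathfrak R}_n(\F(B))\ge c\min\bigl\{1,\sqrt{B^M/n}\bigr\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:entropy}(a) and Dudley's integral,
which converges because $\vartheta<1$. If $\varrho<2+d/\nu$, apply that lemma
with $\eta=\Mr-\Ma>0$.

For the lower bound, let $\Lambda=B^{M/d}$. Take a smooth
$\psi:\R^D\to[0,1]$ that equals $1$ on $\{|z|\le1/4\}$ and vanishes outside
$\{|z|<1/2\}$. For signs $\zeta_\mu$ indexed by
$\mu\in\mathbb Z^d\cap[0,\Lambda]^d$, put
$u=\sum_\mu\zeta_\mu\psi(\cdot-\mu)e_1$. The bumps do not overlap, so
$\|u\|\le C\|u\|_{H^{\lceil s\rceil}}\le C\Lambda^{d/2}$.

We claim that $u(\Lambda\,\cdot)\in\F(CB)$. If $M=\Mr$, this is
Lemma~\ref{lem:realize}. Otherwise $M=\Ma$, and $\Lambda\le B^{j+1}$ by
\eqref{eq:arith}. The first $j+1$ layers then compute $\Lambda x$, layer $j+2$
is $B^{j+2-L}u$, and each later layer multiplies by $B$.

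Let $n_\mu$ count the samples with $|\Lambda x_i-\mu|\le1/4$. Optimizing the
signs and applying Khintchine's inequality gives
$\widehat{\mathfrak R}_n(\F(CB))\ge(c/n)\sum_\mu\sqrt{n_\mu}$. Each $n_\mu$ is
binomial with mean of order $n\Lambda^{-d}$, so
$\E\sqrt{n_\mu}\ge c\min\{n\Lambda^{-d},(n\Lambda^{-d})^{1/2}\}$. Sum over
$\mu$ and replace $B$ by $B/C$.
\end{proof}

\begin{remark}
The definitions give $2dL/(d+2)-2\le M\le2dL/(d+2)$. Without clipping, linear
layers alone have complexity of order $B^L/\sqrt n$. Bounds on the unclipped
complexity, including the PF bound of \cite{source}, therefore need order
$B^{2L}$ samples on $\F(B)$. For bounded Lipschitz losses,
Lemma~\ref{lem:entropy} reduces this to $B^{M+o(1)}$.
\end{remark}

\section{Overfitting in deep vvRKHS}\label{sec:over}
Assumptions~\ref{as:x}--\ref{as:f} are in force throughout this section.

\subsection{Interpolation at random points}
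The condition $d\ge3$ enters through the following lemma.

\begin{lemma}\label{lem:spikes}
Let $\Lambda^d\ge n$, with $n$ large. There are nonnegative random variables
$Q_1,\dots,Q_n,Y$, depending only on $\Lambda$ and the inputs, with the
following properties. Let $z_i\in\R^D$ satisfy
$|z_i-z_{i'}|\ge\Lambda|x_i-x_{i'}|$, and let $v_i\in\R^m$ be arbitrary. Let
$u\in\mH_0^m$ have least norm subject to $u(z_i)=v_i$ for all $i$.
\begin{enumerate}
\item[(a)] $\|u\|^2\le\sum_iQ_i|v_i|^2$, and $\E[Q_i\mid x_i]\le C$.
\item[(b)] $\|u\|\le(\sum_i|v_i|^2)^{1/2}+Y\sqrt n\max_i|v_i|$. If
$\Lambda^d\ge n^{1+\tau}$ for a fixed $\tau\in(0,1]$, then
$\E Y\le Cn^{-\tau/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d_{ii'}=\Lambda|x_i-x_{i'}|$, and write $i'\sim i$ if $i'\ne i$ and
$d_{ii'}\le2$. With $\psi$ as in the proof of Theorem~\ref{thm:rad}, define
\[
 \ell_i(z)=\psi(z-z_i)\prod_{i'\sim i}
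 \Bigl(1-\frac{\langle z-z_i,z_{i'}-z_i\rangle}{|z_{i'}-z_i|^2}\Bigr).
\]
Then $\ell_i(z_{i'})=\mathbf 1_{i=i'}$. For $q=\lceil s\rceil$, Leibniz's rule
gives $\|\ell_i\|_{H^q}\le C\prod_{i'\sim i}(C/d_{ii'})$. Distinct functions
$\ell_i,\ell_{i'}$ have disjoint supports unless $i'\sim i$. If $i$ has $k_i$
neighbours, it follows that
\[
 \Bigl\|\sum_iv_i\ell_i\Bigr\|^2\le C\sum_i(1+k_i)|v_i|^2\|\ell_i\|_{H^q}^2
 \le\sum_iQ_i|v_i|^2,
\]
where we used $1+k_i\le2^{k_i}$ and set
\[
 Q_i=C\prod_{i'\ne i}(1+\omega_{ii'}),\qquad
 \omega_{ii'}=Cd_{ii'}^{-2}\mathbf 1_{i'\sim i}.
\]
The function $|x|^{-2}$ is locally integrable in $\R^d$, so
$\E[\omega_{ii'}\mid x_i]\le C\Lambda^{-d}$. The factors of $Q_i$ are
independent given $x_i$, and (a) follows.

For (b), let $I$ be the set of $i$ such that $d_{ii'}>\log^2n$ for all
$i'\ne i$. Put $u_0=\sum_{i\in I}v_ik(\cdot,z_i)$ and $V=\max_i|v_i|$. We have
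$|k(z_i,z_{i'})|\le n^{-3}$ for $i\in I$ and $i'\ne i$. Hence
\[
 \|u_0\|^2\le\sum_i|v_i|^2+V^2/n,\qquad
 |v_i-u_0(z_i)|\le V(\mathbf 1_{i\notin I}+n^{-2}).
\]
Interpolating these residuals by (a) proves the bound, with
\[
 Y=n^{-1}+\Bigl(\frac2n\sum_iQ_i(\mathbf 1_{i\notin I}+n^{-4})\Bigr)^{1/2}.
\]
A union bound over $i'$ and the same conditional independence give
$\E[Q_i\mathbf 1_{i\notin I}]\le Cn\Lambda^{-d}\log^{2d}n$. This yields the
estimate for $\E Y$.
\end{proof}

\subsection{The tempered depths}
\begin{theorem}\label{thm:temp}
Suppose that $\varrho<2+d/\nu$. For every $\alpha\in(0,1)$ there are
$c_\alpha,C_\alpha>0$ such that, for all large $n$, with probability at least
$1-\alpha$,
\[
 c_\alpha\le\Err(\hat f_n)\le C_\alpha(\Tr\Sigma)^{\theta/2}.
\]
The constant $C_\alpha$ does not depend on $\Sigma$ or $f^*$.
\end{theorem}
\begin{proof}
Smooth compactly supported functions are dense in $L^2(P_X)$. Fix
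$f_0\in\mH^m$ with $\|f_0-f^*\|_{L^2(P_X)}^2\le\Tr\Sigma$. Put
$a^2=\min\{1,\Tr\Sigma\}$, $\Lambda^d=n$ and $B^{\Mr}=a^{2\theta}n$. For large
$n$, Lemma~\ref{lem:realize} provides a map $z$. Apply
Lemma~\ref{lem:spikes}(a) with $z_i=z(x_i)$ and $v_i=y_i-f_0(x_i)$. It gives
$\E\|u\|^2\le Cn\Tr\Sigma$.

By Markov's inequality, with probability at least $1-\alpha/2$ some interpolant
has cost $O(B^2)$. On this event $\hat f_n\in\F(C'B)$, for a constant $C'$ that
depends on $\alpha$. It is independent of $\Sigma$ and $f^*$ as long as
$\Tr\Sigma\le1$. Since $\Ma<\Mr$, Lemma~\ref{lem:entropy}(a) shows that
$\F(C'B)$ has $\epsilon$-nets of entropy at most
\begin{equation}\label{eq:linent}
 C''a^{2\theta}n\,\epsilon^{-2\vartheta}.
\end{equation}

The upper bound is trivial if $\Tr\Sigma>1$. Otherwise, symmetrization,
Dudley's integral and McDiarmid's inequality give
\[
 \Err(f)\le\frac1n\sum_i\min\{|f(x_i)-f^*(x_i)|^2,1\}+C_\alpha a^\theta
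 \quad\text{for all }f\in\F(C'B),
\]
with probability tending to one. For an interpolant, the average is at most
$n^{-1}\sum_i|\xi_i|^2$, which tends to $a^2\le a^\theta$.

For the lower bound, fix a $1/4$-net of $\F(C'B)$. To each of its elements
$\bar f$ attach the set $U=\{x:|\bar f(x)-f^*(x)|>1/2\}$. Suppose that
$\hat f_n\in\F(C'B)$ and $\Err(\hat f_n)\le c_\alpha$, and let $\bar f$ be
within $1/4$ of $\hat f_n$. Then $P_X(U)\le16c_\alpha$, and $U$ contains every
$x_i$ with $|\xi_i|>3/4$. With probability tending to one there are at least
$p_0n$ such indices, where $p_0=\frac12\mathbb P(|\xi_1|>3/4)>0$. A fixed set
of mass at most $16c_\alpha<1$ contains $p_0n$ or more inputs with probability
at most $2^n(16c_\alpha)^{p_0n}$. By \eqref{eq:linent}, the union bound over
the net is at most $e^{-n}$ when $c_\alpha$ is small enough.
\end{proof}

\subsection{Interpolators of nearly critical norm}
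With orthonormal features, the squared norm needed to interpolate noise is
about its total variance. The next proposition shows that an interpolator which
does nearly as well has no norm left with which to err on unseen points.

\begin{prop}\label{prop:key}
For $i\le2n$, let $\Phi_i$ be a linear map of norm at most $1$ from a Hilbert
space to $\R^m$, and let $b_i\in\R^m$. Let $\eta_i\sim N(0,\Sigma_i)$ be
independent, with $c_0I\preceq\Sigma_i\preceq c_0^{-1}I$. Let $S$ be an
independent uniform $n$-subset of $\{1,\dots,2n\}$, and let
$\delta\in[n^{-1/2},1]$. With probability at least $1-Cne^{-c\delta^2n}$, the
following holds for all $w$. If the vectors $v_i=b_i+\Phi_iw$ satisfy
\begin{equation}\label{eq:crit}
 \|w\|^2\le\sum_{i\in S}\Tr\Sigma_i+\delta n,\qquad
 \sum_{i\in S}|v_i-\eta_i|^2\le\delta^2n,
\end{equation}
then
\[
 \sum_{i\notin S}\min\{|v_i|^2,1\}\le C\delta^{1/4}n .
\]
The constants depend only on $m$ and $c_0$.
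\end{prop}
\begin{proof}
We may assume that $\Phi_i\Phi_i^*=I$, by enlarging the space and replacing
$\Phi_i$ with $(w,w')\mapsto\Phi_iw+(I-\Phi_i\Phi_i^*)^{1/2}w_i'$. Stack the
maps into $\Phi$, and put $\bK=\Phi\Phi^*$. A subscript $S$ denotes restriction
to the blocks in $S$. Let $\Sigma_S$ be the block diagonal covariance of
$\eta_S$, and let $\tau=\Tr\Sigma_S\le Cn$.

We realize $S$ as $\{i:\sigma_i=1\}$ for independent signs conditioned on
$|S|=n$. The conditioning multiplies probabilities by at most $2n+1$. Each
concentration estimate below concerns an event that does not depend on $w$, and
fails with probability at most $Cne^{-c\delta^2n}$.

\emph{Step 1: the training features are nearly orthonormal.} Let
$U=2(I+\bK_S)^{-1}$. Then $\|U\|\le2$, and $\|U\Phi_S\|\le1$ because
$4t\le(1+t)^2$. For $w$ satisfying \eqref{eq:crit}, Gaussian concentration
gives
\[
 \|w\|\ge|U(\eta_S-b_S)|-2\delta\sqrt n
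 \ge\Tr(U^2\Sigma_S)^{1/2}-C\delta\sqrt n .
\]
Hence $\Tr(U^2\Sigma_S)\le\tau+C\delta n$. For $t\ge0$ we have
\[
 \frac4{(1+t)^2}=1-(t-1)+\varphi(t),\qquad
 \varphi(t)=\frac{(t-1)^2(t+2)}{(1+t)^2}\ge\frac{(t-1)^2}{1+t}.
\]
The diagonal blocks of $\bK-I$ vanish, so $\Tr((\bK_S-I)\Sigma_S)=0$. It
follows that $c_0\Tr\varphi(\bK_S)\le C\delta n$. By the Cauchy--Schwarz
inequality,
\[
 \|\bK_S-I\|_1\le\bigl(\Tr\varphi(\bK_S)\,\Tr(I+\bK_S)\bigr)^{1/2}
 \le C\delta^{1/2}n .
\]

\emph{Step 2: so are all the features.} Let $X=\operatorname{sign}(\bK-I)$ in
the spectral sense. Let $H$ be the $2n\times2n$ matrix of block sums of
$X\odot(\bK-I)$. Schur's inequality gives $\|H\|\le2m$. Moreover, $H$ has zero
diagonal and $\mathbf 1^\top H\mathbf 1=\|\bK-I\|_1$. Since
$|H\mathbf 1|,\|H\|_F\le C\sqrt n$, the inequalities of Hoeffding and
Hanson--Wright give
\[
 \|\bK_S-I\|_1\ge\Tr\bigl(X_S(\bK_S-I)\bigr)
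 =\tfrac14(\mathbf 1+\sigma)^\top H(\mathbf 1+\sigma)
 \ge\tfrac14\|\bK-I\|_1-\delta n .
\]
Let $\bG$ be the positive part of $\bK-I$, which is a deterministic matrix. We
may assume that
\begin{equation}\label{eq:trG}
 \Tr\bG\le C\delta^{1/2}n,
\end{equation}
since otherwise no $w$ satisfies \eqref{eq:crit} on the events above.

\emph{Step 3: splitting the predictor.} Put $w_0=(I+\bG)^{-1}\Phi w$ and
$w_1=\bG^{1/2}w_0$. Because $\bK\preceq I+\bG$,
\[
 v=w_0+p,\qquad p=b+\bG^{1/2}w_1,\qquad |w_0|^2+|w_1|^2\le\|w\|^2 .
\]
Thus $p$ lies in the deterministic set
$\mathcal P=\{b+\bG^{1/2}w_1:|w_1|\le C\sqrt n\}$. Gaussian concentration gives
$\bigl||\eta_S|^2-\tau\bigr|\le C\delta n$. By \eqref{eq:crit},
\begin{equation}\label{eq:budget}
 |\eta_S-p_S|^2+|(w_0)_{S^c}|^2\le|w_0|^2+C\delta n\le\tau+C\delta n .
\end{equation}
In particular $|p_S|\le C\sqrt n$. Given $S$, consider the supremum of
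$\langle\eta_S,p_S\rangle$ over the $p\in\mathcal P$ with this last property.
Its mean is at most $C(n\Tr\bG)^{1/2}\le C\delta^{1/4}n$. By Gaussian
concentration it exceeds its mean by at most $\delta n$. Expanding the square
in \eqref{eq:budget} therefore gives
\begin{equation}\label{eq:small}
 |p_S|^2+|(w_0)_{S^c}|^2\le C\delta^{1/4}n .
\end{equation}

\emph{Step 4: passing to the test points.} Let $\ell(t)=\min\{t^2,1\}$ and fix
a coordinate $a\le m$. By contraction and \eqref{eq:trG},
\[
 \E_\sigma\sup_{p\in\mathcal P}\sum_i(-\sigma_i)\ell(p_{ia})
 \le C(n\Tr\bG)^{1/2}\le C\delta^{1/4}n .
\]
McDiarmid's inequality then gives
$\sum_{i\notin S}\ell(p_{ia})\le|p_S|^2+C\delta^{1/4}n$ for all
$p\in\mathcal P$. Finally,
$\min\{|v_i|^2,1\}\le2\sum_a\ell(p_{ia})+2|(w_0)_i|^2$. Sum over $i\notin S$
and use \eqref{eq:small}.
\end{proof}

\subsection{The benign depths}
In this subsection $\varrho>2+d/\nu$, so that $\Ma>\Mr$, and $n$ is large. Put
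\begin{equation}\label{eq:A}
 r=L-j-1\ge1,\qquad B=n^{1/(2r)},\qquad
 A=\gamma^{-(r-1)/r}B\,\Sigma^{1/(2r)} .
\end{equation}
Then $n=B^{\Ma}$. We split a network as
\[
 f=T\circ f_{j+2}\circ h,\qquad f_{j+2}(z)=Wz+g(z).
\]
Here $h$ consists of the first $j+1$ layers and $T$ of the last $r-1$, with $T$
the identity if $r=1$. We first bound the least cost. The leading constant has
to be exact, because Proposition~\ref{prop:key} tolerates no constant factor.

\begin{lemma}\label{lem:cost}
Let $c_1>0$ be a sufficiently small constant. Let $f_0\in\mH^m$ satisfy
$\|f_0\|\le n^{c_1}$, and suppose that
\[
 \delta\coloneqq\bigl(\|f_0-f^*\|_{L^2(P_X)}+n^{-c_1}\bigr)^{1/2}\le1 .
\]
With probability at least $1-C\delta$, the cost of $\hat f_n$ satisfies
\begin{equation}\label{eq:cost}
 \Omega\le r\|A\|_F^2+C\delta B^2 .
\end{equation}
\end{lemma}
\begin{proof}
We construct an interpolant. Let $\alpha=n^{2/(4r+1)}$ and
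$\Lambda=\alpha^{j+1}$. By \eqref{eq:arith}, $d(j+1)\ge2r+1$, so
\[
 \Lambda^d\ge n^{1+1/(4r+1)},\qquad \alpha^2=B^2n^{-1/(r(4r+1))}.
\]
As in Lemma~\ref{lem:realize}, the first $j+1$ layers compute
$h(x)=(\Lambda x,f_0(x))$. Their cost is at most
$C\alpha^2+\|f_0\|^2\le C\delta B^2$.

Let $\chi_a(z)=\partial_{z'_a}K(z,z')|_{z'=0}$ for $a\le m$. These functions
are orthogonal in the RKHS of $K$, and each has norm $\gamma$. For $z\in\R^m$
we have $\chi(z)=\gamma^2z+O(|z|^2)$. Let every layer of $T$ be
$\gamma^{-1}A\chi$, which costs $\|A\|_F^2$. Put $\Theta=(\gamma A)^{r-1}$. By
\eqref{eq:A},
\[
 n\,\Theta^{-1}\Sigma\,\Theta^{-1}=A^2,\qquad
 \|\Theta^{-1}\|\le CB^{1-r}=CB/\sqrt n .
\]
With probability at least $1-1/n$, all $|y_i|\le\log n$. We work on this event.
Invert the layers of $T$ near the origin, starting from the last. This gives
points $t_i\in\R^m$ with
\[
 T(t_i)=y_i,\qquad t_i=\Theta^{-1}y_i+O(B^{-r}\log^2n).
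\]

Let layer $j+2$ be $z\mapsto\Theta^{-1}\Pi z+u(z)$, with $\Pi$ as in
Lemma~\ref{lem:realize}. The network interpolates if $u$ takes at $h(x_i)$ the
value
\[
 v_i=t_i-\Theta^{-1}f_0(x_i)
 =\Theta^{-1}\xi_i+\Theta^{-1}(f^*-f_0)(x_i)+O(n^{-1/2}\log^2n).
\]
The quantity $(\sum_i|\Theta^{-1}\xi_i|^2)^{1/2}$ has mean at most $\|A\|_F$
and standard deviation at most $CB/\sqrt n$. Also
$\sqrt n\max_i|v_i|\le CBn^{c_1}$. Lemma~\ref{lem:spikes}(b) therefore provides
such a $u$ with $\|u\|\le\|A\|_F+BZ$, where $Z\ge0$ and, for $c_1$ small,
\[
 \E Z\le C\bigl(\|f_0-f^*\|_{L^2(P_X)}+n^{-c_1}\bigr)=C\delta^2 .
\]
By Markov's inequality, $Z\le\delta$ with probability at least $1-C\delta$.
Adding the costs, and the slack in Assumption~\ref{as:f}, proves
\eqref{eq:cost}.
\end{proof}

Next we show that every network of cost $O(B^2)$ is nearly affine in $g$, with
coefficients drawn from a set of entropy $o(n)$. Fix $\beta\in(0,1/4]$ with
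$\Mr+3\beta\le\Ma$.

\begin{lemma}\label{lem:linear}
Fix $C_0\ge1$ and $x_1,\dots,x_{2n}\in\mX$. There is a set $\mathcal N$ of
arrays $(z_i,b_i,J_i)_{i\le2n}$, of entropy at most $CnB^{-\beta}$ and with all
$\|J_i\|\le C$, that has the following property. For every network with layer
norms at most $C_0B$, there are an array in $\mathcal N$ and points $p_i$ such
that, for all $i$,
\begin{align}
 |f(x_i)-b_i-B^{r-1}J_i\,g(z_i)|&\le CB^{-\beta},\label{eq:lin1}\\
 \|J_i-B^{1-r}\nabla T(p_i)\|&\le CB^{-2\beta}.\label{eq:lin2}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:entropy}(b), we can choose $z_i$ within $B^{-\beta-r}$ of
$h(x_i)$ at entropy $CB^{\Mr+2\beta}\le CnB^{-\beta}$. Choose $\bar W$ with
$|(W-\bar W)z_i|\le B^{-\beta-r}$, at entropy $C\log n$. By \eqref{eq:deriv},
\[
 f(x_i)=T\bigl(\bar Wz_i+g(z_i)\bigr)+O(B^{-\beta}).
\]
If $r=1$, take $b_i=\bar Wz_i$ and $J_i=I$.

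Suppose that $r\ge2$. The chain rule and \eqref{eq:deriv} give
$\|\nabla T\|\le CB^{r-1}$ and $\|\nabla^2T\|\le CB^{2r-3}$. We apply
Lemma~\ref{lem:layer} to sets of $O(n)$ points of norm at most $n^C$, with
$\vartheta$ chosen so that $n^{1-\vartheta}=B^\beta$. On such a set, a layer is
determined to within $\epsilon B$ at entropy
$C(B^\beta\epsilon^{-2}+\log n)$.

Put $\zeta=B^{\beta+1-r}$. Choose $\bar g_i$ within $\zeta$ of $g(z_i)$, at
entropy $CB^{\beta}B^{2r-2\beta}=CnB^{-\beta}$. Set $p_i=\bar Wz_i+\bar g_i$.
Next approximate $T$ to within $B^{-\beta}$ at the points $p_i$ and
$p_i+\zeta e_a$, $a\le D$, one layer at a time as in
Lemma~\ref{lem:entropy}. The accuracy $\epsilon=cB^{1-r-\beta}$ suffices for
every layer, so the entropy is at most $CnB^{3\beta-2}\le CnB^{-\beta}$. Call
the approximate values $\bar T$.

Let the $a$-th column of $J_i$ be
$B^{1-r}(\bar T(p_i+\zeta e_a)-\bar T(p_i))/\zeta$. Then
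\[
 \|J_i-B^{1-r}\nabla T(p_i)\|
 \le CB^{1-r}\bigl(B^{-\beta}/\zeta+B^{2r-3}\zeta\bigr)\le CB^{-2\beta},
\]
which is \eqref{eq:lin2} and implies $\|J_i\|\le C$. For $|u|\le\zeta$,
Taylor's formula gives
\[
 |T(p_i+u)-\bar T(p_i)-B^{r-1}J_iu|
 \le C\bigl(B^{-\beta}+B^{r-1-2\beta}\zeta+B^{2r-3}\zeta^2\bigr)
 \le CB^{-\beta}.
\]
Take $u=g(z_i)-\bar g_i$ and $b_i=\bar T(p_i)-B^{r-1}J_i\bar g_i$ to obtain
\eqref{eq:lin1}.
\end{proof}

\begin{theorem}\label{thm:benign}
Suppose that $\varrho>2+d/\nu$. There are $c_1,C>0$ such that, for all $n$ and
all $f_0\in\mH^m$ with $\|f_0\|\le n^{c_1}$,
\[
 \E\,\Err(\hat f_n)\le C\bigl(\|f_0-f^*\|_{L^2(P_X)}+n^{-c_1}\bigr)^{1/8}.
\]
In particular, the overfitting is benign. If $f^*$ is H\"older continuous, then
$\E\,\Err(\hat f_n)\le Cn^{-c}$.
\end{theorem}
\begin{proof}
Let $\delta$ be as in Lemma~\ref{lem:cost}, with $c_1$ so small that
$\delta\ge B^{-\beta/3}$. Since $\Err\le1$, we may assume that $n$ is large and
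$\delta$ is small. Draw $2n$ examples and train on a uniform $n$-subset $S$.
Then
\begin{equation}\label{eq:ghost}
 \E\,\Err(\hat f_n)
 =\E\,\frac1n\sum_{i\notin S}\min\{|\hat f_n(x_i)-f^*(x_i)|^2,1\}.
\end{equation}
On the event \eqref{eq:cost}, the layer norms of $\hat f_n$ are at most $C_0B$
for a constant $C_0$. Condition on the $2n$ inputs, and take $\mathcal N$ from
Lemma~\ref{lem:linear}. It depends neither on $S$ nor on the noise.

\emph{Reduction to Proposition~\ref{prop:key}.} Put
$\mu=\lambda_{\min}(\Sigma)^{1/2}/C_0$. For an array in $\mathcal N$, let $P_i$
be $(J_iJ_i^\top)^{1/2}$ with every eigenvalue below $\mu$ raised to $\mu$. For
$w$ in the vvRKHS of the kernel $kI$ that contains $g$, define
\[
 \Phi_iw=P_i^{-1}J_iw(z_i),\qquad
 v_i=P_i^{-1}(b_i-f^*(x_i))+\Phi_iw,\qquad \eta_i=P_i^{-1}\xi_i .
\]
We have $\|\Phi_i\|\le1$ because $k(z,z)=1$. The covariances
$\Sigma_i=P_i^{-1}\Sigma P_i^{-1}$ are bounded above and below by constant
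multiples of $I$. Apply Proposition~\ref{prop:key} to every array, with a large
constant multiple of $\delta$. The total failure probability is at most
\[
 Cn\exp(CnB^{-\beta}-c\delta^2n)\le1/n .
\]

Now take the array that belongs to $\hat f_n$, and let $w=B^{r-1}g$. By
\eqref{eq:lin1},
\begin{equation}\label{eq:v}
 \bigl|v_i-P_i^{-1}(\hat f_n(x_i)-f^*(x_i))\bigr|\le CB^{-\beta}\le C\delta .
\end{equation}
Since $\hat f_n$ interpolates on $S$, the second condition in \eqref{eq:crit}
holds. We have $\|w\|^2=n\|g\|^2/B^2$, so the first condition will follow from
\begin{equation}\label{eq:claim}
 \|g\|^2/B^2\le\Tr\Sigma_i+C\delta\qquad\text{for every }i .
\end{equation}

\emph{Proof of \eqref{eq:claim}.} If $s_m(J_i)<\mu$, then
$\Tr\Sigma_i\ge\lambda_{\min}(\Sigma)/\mu^2=C_0^2$, which suffices. Otherwise
$\Tr\Sigma_i=\Tr((J_iJ_i^\top)^{-1}\Sigma)$. By \eqref{eq:lin2},
$\nabla T(p_i)$ then has full row rank, and the matrix
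$X=\nabla T(p_i)^+(n\Sigma)^{1/2}$ satisfies
\[
 \|X\|_F^2=B^2\bigl(\Tr\Sigma_i+O(B^{-2\beta})\bigr).
\]
Here $^+$ denotes the pseudoinverse. By \eqref{eq:A} and the chain rule,
\[
 A^r=\gamma^{1-r}(n\Sigma)^{1/2}
 =(\gamma^{-1}\nabla f_L)\cdots(\gamma^{-1}\nabla f_{j+3})\,X,
\]
where the Jacobians are taken at the successive images of $p_i$. This product
has $r$ factors. Inequalities \eqref{eq:schatten} and \eqref{eq:deriv} give
\[
 r\|A\|_F^2\le\sum_{t>j+2}\|f_t\|^2+\|X\|_F^2\le\Omega-\|g\|^2+\|X\|_F^2 .
\]
With \eqref{eq:cost}, we obtain $\|g\|^2\le\|X\|_F^2+C\delta B^2$. This proves
\eqref{eq:claim}.

\emph{Conclusion.} Proposition~\ref{prop:key} and \eqref{eq:v} bound the
average in \eqref{eq:ghost} by $C\delta^{1/4}$, outside an event of probability
$C\delta$. This is the stated inequality. Consistency follows because $\mH^m$
is dense in $L^2(P_X;\R^m)$. If $f^*$ is $\alpha$-H\"older, extend it to a
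compactly supported H\"older function on $\R^D$ and mollify at scale $\epsilon$.
The result $f_0$ has error $O(\epsilon^\alpha)$ and norm
$O(\epsilon^{-\lceil s\rceil})$. Taking $\epsilon$ to be a small negative power
of $n$ gives the polynomial rate.
\end{proof}

\subsection{Classification by depth}
Theorems~\ref{thm:temp} and~\ref{thm:benign} together give the main result.

\begin{corollary}\label{cor:class}
Let $d\ge3$ and $\nu>2$, and suppose that $d/\nu$ is not an integer. Under
Assumptions~\ref{as:x}--\ref{as:f}, the overfitting of $\hat f_n$ is benign if
and only if
\[
 2L\bmod(d+2)>2+d/\nu .
\]
For $\nu>d$, it is benign if and only if $2L\bmod(d+2)\notin\{0,1,2\}$.
\end{corollary}

For $\nu>d$, the first cases are as follows.
\begin{center}
\begin{tabular}{c|l}
$d$ & benign depths\\\hline
$3$ & $L\equiv2,4\pmod 5$\\
$4$ & $L\equiv2\pmod 3$\\
$5$ & $L\equiv2,3,5,6\pmod 7$\\
$6$ & $L\equiv2,3\pmod 4$
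\end{tabular}
\end{center}

\begin{remark}
The criterion does not involve the width, the length scale, the target, the
number of tasks or the noise covariance. Neither widening the network nor
adding tasks turns a tempered depth into a benign one.
\end{remark}

\begin{remark}
The additive form of the cost matters. Let $\mathcal Q$ be the PF operator of
$f_{L-1}\circ\dots\circ f_1$, which sends $K(\cdot,x)y$ to
$K(\cdot,f_{L-1}\circ\dots\circ f_1(x))y$. If $\mathcal Q$ is bounded, then
$f=\mathcal Q^*f_L$, so $\|f\|\le\|\mathcal Q\|\|f_L\|$. Equality holds when
the hidden layers are the identity. Hence an interpolant that minimizes the
product $\|\mathcal Q\|\|f_L\|$, which the PF bounds of \cite{hik,source}
suggest, is the one-layer interpolant. By Theorem~\ref{thm:temp} with $L=1$, it
is inconsistent at every depth.
\end{remark}

\section{Conclusion}\label{sec:concl}
One comparison of exponents governs both the capacity of these deep vvRKHS
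networks and the way in which they overfit. When noise is stored in a layer
limited by resolution, the minimum-cost interpolant keeps a positive error.
When it is stored in a layer limited by amplitude, minimality forces the
features of that layer to be nearly orthogonal, and the interpolant is
consistent. Which case occurs depends on the depth only through
$2L\bmod(d+2)$.

Several cases remain open. We do not treat the equality $\varrho=2+d/\nu$, where
the two exponents coincide, or the dimensions $d\le2$, where close pairs of
inputs invalidate the proof of Lemma~\ref{lem:spikes}. Our constructions use
the linear term of the kernel. The positive result concerns the truncated
error, and we do not claim that its rate is optimal. Finally, the theorems
describe near-global minimizers of a nonconvex problem. Whether gradient
methods show the same periodicity is a separate question.

\end{document}
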